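# Locally Private Learning of Linear Models with Round Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-efficient algorithms for learning linear models under local differential privacy use many rounds of interaction. Existing lower bounds exclude only one-round protocols, and it has been open whether two rounds suffice. We show that no constant number of rounds suffices. We first prove a lower bound for any family of distributions satisfying a black-box condition, which we call a **concealed chain**, and then construct such chains for four problems.

With polynomially many users, learning halfspaces over $\{\pm1\}^d$ takes $d^{\Omega(1)}$ rounds, even for error $0.49$ and arbitrary output hypotheses. Learning halfspaces of margin $\gamma$ to error $\gamma$ in a fixed number $R$ of rounds takes $\exp(\gamma^{-\Omega(1/R)})$ users. For ridge-regularized smooth linear models with $n$ users, the round complexity of reaching excess risk $\varepsilon$ is $\Theta(\lceil\log(1/\varepsilon)/\log\log n\rceil)$. For structured hinge losses in high dimension, it is $\Theta(1/\varepsilon)$. All the lower bounds allow each user to speak in every round.

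## 1. Introduction

In the local model of differential privacy, users randomize their own data before sending anything to the server (Kasiviswanathan et al., 2011; Duchi et al., 2018). No trusted curator is needed, but interaction is expensive, since each round requires a broadcast and a wait for many devices to answer. Smith et al. (2017) therefore asked how much interaction locally private learning requires.

Linear models are the basic test case. Halfspaces and convex linear models can be learned from polynomially many users by simulating statistical query (SQ) algorithms (Blum et al., 1998; Dunagan & Vempala, 2008; Feldman et al., 2017). These algorithms are iterative, and their number of rounds grows with the dimension, the inverse margin or the accuracy. Some interaction is known to be necessary. Daniely & Feldman (2019) proved that one-round learning of halfspaces takes exponentially many users, and Dagan & Feldman (2020) proved analogous results for large-margin halfspaces and convex linear models.

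Both arguments stop after one round. Daniely & Feldman (2019) left open whether even a two-round learner for halfspaces exists, and asked for the trade-off between rounds and sample size. To our knowledge, no superpolynomial lower bound against general two-round protocols was known for any of these problems. We make the following contributions.

**Polynomially many rounds for halfspaces.** A protocol with at most $d^p$ users needs $d^{\Omega(1/(p\log^2p))}$ rounds to reach error $0.49$. Together with the known algorithms, this shows that the round complexity is $d^{\Theta(1)}$ for every sufficiently large fixed $p$.

**A trade-off under a large margin.** A margin does not make constant-round learning possible. With polynomially many users, $\Omega(\log(1/\gamma))$ rounds are needed for margin and error $\gamma$. Logarithmic lower bounds for hinge and logistic loss minimization follow.

**Matching bounds for convex problems.** We design Localized Polynomial Iteration for regularized smooth linear models. It saves a factor $\log\log n$ in rounds over gradient descent, and we prove that no protocol saves more. We also show that smoothing with acceleration is round-optimal for structured hinge losses.

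## 2. Preliminaries and Problem Formulation

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants.

**Locally private protocols.** There are $n$ users with independent data $z_1,\dots,z_n\sim\mu$. The transcript starts with public randomness $\tau_0$. In round $t=1,\dots,R$, every user $i$ sends a message $M_{i,t}\sim Q_{i,t}(\cdot\mid z_i,\tau_{t-1})$ from a countable alphabet. Appending these messages to $\tau_{t-1}$ gives $\tau_t$, and the output is a function of $\tau_R$. Privacy requires that, for every $i$, $t$ and transcript,

$$
z\ \longmapsto\ \prod_{t'\le t}Q_{i,t'}(M_{i,t'}\mid z,\tau_{t'-1}) \tag{1}
$$

varies by a factor of at most $e$. Any other constant privacy level changes only the constants below. A protocol *solves* a problem if it succeeds with probability at least $2/3$ for every admissible $\mu$.

**Linear classification.** In *halfspace learning*, $x\in\{\pm1\}^d$ has an arbitrary distribution, and some $w$ satisfies $y\langle w,x\rangle>0$ almost surely, where $y\in\{\pm1\}$. In *margin-$\gamma$ learning*, $\|x\|_2\le1$, and some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely. The learner may output any function $h$. Its error is $\Pr[h(x)\ne y]$.

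**Regularized smooth linear models.** Here $\|x\|_2\le 1$ and the objective is

$$
F(w)=\mathbb E\,\ell(\langle w,x\rangle,y)+\tfrac12\|w\|_2^2 . \tag{2}
$$

The loss is convex in its first argument, its derivative $\ell'$ in that argument is $1$-Lipschitz, and $|\ell'(0,y)|\le1$. Huber regression is the case where $\ell'(s,y)$ is $s-y$ clipped to $[-1,1]$.

**Structured linear models.** Each datum specifies a convex $1$-Lipschitz function $f_z$ on $\mathbb R^d$, and $F=\mathbb Ef_z$ is minimized over the unit ball. We call $f_z$ a *structured hinge loss* if it is a maximum of finitely many affine functions, as in multiclass and structured support vector machines.

**Problem formulation.** For each problem, we seek the least number of rounds in which $n$ users can reach a given error or a given excess risk $F(\hat w)-\min F\le\varepsilon$.

## 3. A Black-Box Lower Bound

### 3.1 Challenges and Hardness

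**Unavoidable leakage.** Under a margin, every event $E$ satisfies $\langle w,\mathbb E[yx\mathbf 1_E]\rangle\ge\gamma\Pr(E)$. The learner therefore gains information about $w$ on any sufficiently likely region that it can describe. A hard instance has to let it make progress in every round while limiting the amount.

**Realizability.** Pointer chasing releases one secret per round (Nisan & Wigderson, 1993; Joseph et al., 2020). Here, however, the secrets must be placed in examples that a single linear function labels correctly, in a dimension much smaller than the number of users.

We first isolate the information-theoretic part of the argument. Realizability is handled in Section 4.

### 3.2 Concealed Chains

**Assumption 3.1 (Concealed chain of depth $R$ and leakage $\delta$).** There are independent random keys $K_1,\dots,K_R$ and an independent secret $b$, which together determine an admissible distribution $\mu$. They satisfy the following conditions.

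1. For each $t\le R$ there is a distribution $\nu_t$, determined by $K_1,\dots,K_t$, such that for all fixed $K_1,\dots,K_{t-1}$ and every fixed $[0,1]$-valued function $f$,
$$\mathbb E_{K_t,\dots,K_R,b}\,\big|\mathbb E_\mu f-\mathbb E_{\nu_t}f\big|\le\delta .$$
2. For all fixed $K_1,\dots,K_R$, any fixed output is successful for $\mu$ with probability at most $1/2$ over $b$.

The distributions $\nu_t$ need not be admissible. Condition 1 allows round $t$ to reveal $K_t$ completely, while later keys stay hidden.

**Theorem 3.2.** *Under Assumption 3.1, every $R$-round protocol that solves the problem has $n\ge1/(48R\delta)$.*

The proof is in Appendix A. In our constructions we sometimes give each user a richer datum from which the example is computed. This can only help the protocol.

**Remark 3.3.** The same chains apply to SQ algorithms that ask $q$ queries of tolerance $\tau$ in $R$ batches. Answer batch $t$ using $\nu_t$. These answers are independent of $b$, and by Markov's inequality they are all valid for $\mu$ except with probability $q\delta/\tau$. Hence $q/\tau\ge1/(6\delta)$.

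## 4. Design of Concealed Chains for Classification

### 4.1 Halfspaces

An example consists of many blocks. Block $r$ contains a uniform vector $z_r\in\{\pm1\}^D$ and a symbol from $\{0,\pm1\}$, masked by adding $\langle v_r,z_r\rangle$ modulo $3$ for a hidden $v_r$. When $|\langle v_r,z_r\rangle|$ is not unusually large, a low-degree polynomial removes the mask. This approximation device was used by Daniely (2016) for agnostic learning and by Alman & Williams (2017) for matrix rigidity.

The polynomial fails on rare blocks, which would destroy realizability. We repair each failure with the preceding block, whose symbol equals the label when the next block is atypical and is zero otherwise. Rapidly decreasing weights then give a halfspace with no errors. The repairs leak the hidden vectors, but a round can uncover only logarithmically many of them.

**Theorem 4.1.** *For every $p\ge2$ and all sufficiently large $d$, any protocol that learns halfspaces over $\{\pm1\}^d$ to error $0.49$ with $n\le d^p$ users has*
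$$R>d^{\,c/(p\log^2p)} .$$

The proof is in Appendix B.

### 4.2 Large-Margin Halfspaces

The weights above span an exponential range. To keep a large margin we use a different chain. The label is the sign of the first nonzero score $\langle v_r,x_r\rangle$, so later blocks matter only where the current score is zero. We cancel their contribution by bounded signed weights on positive scores, chosen to annihilate all low-degree polynomials.

**Theorem 4.2.** *Let $k=\lfloor\frac12\gamma^{-1/(16R)}\rfloor\ge1$ and $d\ge\gamma^{-2}$. Any $R$-round protocol that learns margin-$\gamma$ halfspaces to error $\gamma$ has*
$$n\ge\tfrac1{192}\,\gamma^{-k/6}.$$

**Corollary 4.3.** *Let $\gamma\in(0,1)$, $d\ge\gamma^{-2}$ and $n\le\gamma^{-p}$. Each of the following tasks takes at least $\log(1/\gamma)/(16\log(12p+8))$ rounds:*

1. *learning margin-$\gamma$ halfspaces to error $\gamma$;*
2. *minimizing $\mathbb E(\gamma-y\langle w,x\rangle)_+$ over $\|w\|_2\le1$ to excess risk $\gamma^2$;*
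3. *minimizing $\mathbb E\log(1+e^{-y\langle w,x\rangle})$ over $\|w\|_2\le\gamma^{-1}\log(4/\gamma)$ to excess risk $\gamma/4$.*

Both proofs are in Appendix C.

## 5. Tight Round Complexity for Convex Problems

### 5.1 Localized Polynomial Iteration

Earlier one-round protocols approximate the loss by a polynomial on the whole domain (Zheng et al., 2017; Wang et al., 2019). For problem (2), we approximate the gradient on a ball that contains the minimizer, and shrink the ball in each round.

We use a one-bit randomizer of the type studied by Duchi et al. (2018). Suppose a user holds a vector $\Phi$ with $\|\Phi\|_2\le\Lambda$. Given her own public standard Gaussian vector $\Gamma$, she sends $\sigma\in\{\pm1\}$, and the server forms $\hat\Phi$, where

$$
\mathbb E[\sigma\mid\Gamma,\Phi]=\frac{\|\Phi\|_2}{3\Lambda}\operatorname{sign}\langle\Gamma,\Phi\rangle,
\qquad
\hat\Phi=3\Lambda\sqrt{\pi/2}\;\sigma\,\Gamma . \tag{3}
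$$

Both message probabilities lie in $[1/3,2/3]$, so the bit is private. Also $\mathbb E[\hat\Phi\mid\Phi]=\Phi$.

> **Algorithm 1: Localized Polynomial Iteration**
>
> Set $k=\lfloor\frac16\log n\rfloor$, $\Lambda=12\cdot3^k$, $\eta=CR\sqrt d\,n^{-1/4}$, $w_0=0$ and $\rho_0=1$. If $k<24$ or $\eta>1/4$, output $0$.
>
> For $t=0,\dots,R-1$, using $\lfloor n/R\rfloor$ fresh users:
>
> 1. Each user computes the best uniform approximation $\sum_{j\le k}q_js^j$ to $s\mapsto\ell'(\langle w_t,x\rangle+\rho_ts,y)$ on $[-1,1]$.
> 2. She reports $\Phi=(q_jx^{\otimes(j+1)})_{j\le k}$ through (3). The server averages the estimates to obtain tensors $(\hat T_j)_{j\le k}$.
> 3. The server sets $\hat G(u)=w_t+\rho_tu+\sum_j\hat T_j(u,\dots,u,\cdot)$. It finds $\hat u$ minimizing $\|\hat G(u)\|_2$ subject to $\|u\|_2\le1$ and $\|w_t+\rho_tu\|_2\le1$.
> 4. It sets $w_{t+1}=w_t+\rho_t\hat u$ and $\rho_{t+1}=12\rho_t/k+2\eta$.
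>
> Output $w_R$.

**Theorem 5.1.** *For $n\ge2$, Algorithm 1 solves problem (2) with excess risk at most*
$$\Big(\frac C{\log n}\Big)^{2R}+\frac{CdR^2}{\sqrt n}.$$
*Conversely, if $d\ge CR\log(2nR)$ and an $R$-round protocol solves regularized Huber regression with excess risk $\varepsilon$, then*
$$\varepsilon\ge\big(CR\log^2(2nR)\big)^{-2R}.$$

**Corollary 5.2.** *Let $\varepsilon\le1/2$, $n\ge\max\{C,(d/\varepsilon)^3\}$ and $d\ge\log^3n$. The round complexity of problem (2), in the worst case over losses, is*
$$\Theta\Big(\Big\lceil\frac{\log(1/\varepsilon)}{\log\log n}\Big\rceil\Big).$$

The proofs are in Appendix D.

### 5.2 Structured Hinge Losses

**Theorem 5.3.** *For convex $1$-Lipschitz losses and $\varepsilon\le1$, excess risk $\varepsilon$ is achievable with $O(1/\varepsilon)$ rounds and $O(d/\varepsilon^2)$ users. Conversely, if $d\ge CR^3\log(2nR)$, any $R$-round protocol with excess risk $\varepsilon$ on structured hinge losses has $R+1\ge1/(5\varepsilon)$.*

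The upper bound is a standard combination of smoothing (Nesterov, 2005) and acceleration (Lan, 2012). Our contribution is the lower bound. Both are proved in Appendix E.

## 6. Related Works and Comparison

### 6.1 Comparison with Prior Results

**Table 1.** Rounds needed with a sufficiently large polynomial number of users, in high dimension. The lower bounds concern unrestricted protocols.

| Problem | Previous lower bound | Our lower bound | Upper bound |
|---|---|---|---|
| Halfspaces | $2$ (Daniely & Feldman, 2019) | $d^{\Omega(1)}$ | $d^{O(1)}$ (known) |
| Margin and error $\gamma$ | $2$ (Dagan & Feldman, 2020) | $\Omega(\log\frac1\gamma)$ | $\gamma^{-O(1)}$ (known) |
| Regularized smooth models | none beyond $2$ | $\Omega\big(\frac{\log(1/\varepsilon)}{\log\log n}\big)$ | matching (Algorithm 1) |
| Structured hinge losses | $2$ (Dagan & Feldman, 2020) | $\Omega(1/\varepsilon)$ | matching (standard) |

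Daniely & Feldman (2019) argue through margin complexity. Dagan & Feldman (2020) match moments along hidden directions, and Theorem 4.2 builds on that principle. The additional step is to nest the cancellations so that each direction stays hidden until its predecessor is known. For a single round, their sample bounds are stronger than ours.

### 6.2 Other Related Work

Kasiviswanathan et al. (2011) related local privacy to SQ learning, and separated one round from two using masked parities. Our masks use the same principle that one secret hides another. Joseph et al. (2020) obtained round separations for pointer chasing. These separations concern problems designed for the purpose.

Lower bounds for optimization with few rounds are known when the algorithm is restricted to local oracles or prescribed operations (Nemirovski, 1994; Arjevani & Shamir, 2015; Smith et al., 2017). They do not cover users who compute arbitrary functions of their data. Appendix E combines pointer chasing with the division of a chain into odd and even links used by Arjevani & Shamir (2015).

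Our correlation estimates follow standard SQ arguments (Blum et al., 1994). Signed weights supported on squares, as in Appendix C, also underlie the dual polynomial for OR of Špalek (2008).

## 7. Conclusion

We showed that locally private learning of halfspaces with polynomially many users takes polynomially many rounds, and that a margin does not reduce this to a constant. We also determined the round complexity of two convex learning problems up to constant factors.

**Limitations and Future Works.** The exponent in Theorem 4.1 decreases with the sample exponent $p$, and we do not know whether it must. For large-margin halfspaces and the binary hinge loss, a gap remains between logarithmically and polynomially many rounds. Algorithm 1 is not computationally efficient, and the hard losses of Theorem 5.3 have descriptions whose size grows polynomially with $n$. We treat only pure differential privacy.

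---

## Appendix A. Preliminaries and Proof of Theorem 3.2

Notation introduced in an appendix is local to it. We write $v\odot z$ for the coordinatewise product, $\chi_S(z)=\prod_{i\in S}z_i$, and $\hat G(S)=\mathbb E[G\chi_S]$ under the uniform distribution.

**Lemma A.1.** *Let $f,G:\{\pm1\}^N\to\mathbb C$ with $|f|\le1$. For independent uniform $v$ and $z$,*
$$\mathbb E_v\big|\mathbb E_z\,f(z)G(v\odot z)\big|\le\max_S|\hat G(S)| .$$

*Proof.* The inner expectation is $\sum_S\hat f(S)\hat G(S)\chi_S(v)$. By Parseval's identity, its mean square is at most $\max_S|\hat G(S)|^2$. ∎

**Proof of Theorem 3.2.** Fix a reference datum $z^\circ$. Along a possible transcript, let $L_{i,t}(z)\in[1/e,e]$ be the product (1) divided by its value at $z^\circ$. Set $L_{i,0}=1$.

Suppose the data are i.i.d. from $\nu$. The likelihood of a transcript factors over users. Hence, given $\tau_{t-1}$, the data are independent with laws proportional to $L_{i,t-1}\,d\nu$. The next messages are then independent, and the law of user $i$'s message is proportional to

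$$
a_\nu(M)=Q_{i,t}(M\mid z^\circ,\tau_{t-1})\;\mathbb E_\nu L^{M}_{i,t},
$$

where $L^M_{i,t}$ is $L_{i,t}$ with last message $M$. The total mass of $a_\nu$ is $\mathbb E_\nu L_{i,t-1}\ge1/e$.

The normalizations of two nonnegative measures $a,a'$ are at total variation distance at most $\|a-a'\|_1/\|a\|_1$. Therefore the message laws under $\mu$ and $\nu_t$ are at distance at most

$$
e\sum_MQ_{i,t}(M\mid z^\circ,\tau_{t-1})\,\big|\mathbb E_\mu L^M_{i,t}-\mathbb E_{\nu_t}L^M_{i,t}\big| . \tag{4}
$$

Define an ideal transcript by generating round $t$ from the conditional message laws for $\nu_t$. In this process, $(\tau_{t-1},K_1,\dots,K_{t-1})$ is independent of $(K_t,\dots,K_R,b)$. Condition 1, applied to $L^M_{i,t}/e$, bounds the expectation of (4) along the ideal transcript by $e^2\delta$.

Couple the real and ideal transcripts until their first disagreement. Averaged over the keys and the secret, they differ with probability at most $e^2nR\delta\le8nR\delta$. Given the keys, the ideal transcript is independent of $b$, so its output succeeds with probability at most $1/2$ by Condition 2. Thus $2/3\le1/2+8nR\delta$. ∎

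## Appendix B. Proof of Theorem 4.1

### B.1 Construction

For a small absolute constant $c_1$, set

$$
j=\lceil\log_2(96d^{p+2})\rceil,\qquad D=16j,\qquad \theta=\frac{c_1}{p\log p},\qquad \beta=p\theta^2 .
$$

For large $d$ we have $16p\log d\le D\le50p\log d$. We can therefore choose $c_1$, independently of $p\ge2$, so that $\beta\le1/8$ and

$$
\sum_{i\le\theta D}\binom Di\le(e/\theta)^{\theta D}\le\sqrt d . \tag{5}
$$

Suppose $R\le d^\beta$, and put $L=Rj$. For large $d$, $L\le d^{2\beta}$.

Draw $v_1,\dots,v_L\in\{\pm1\}^D$ and $b\in\{\pm1\}$ independently and uniformly. The keys are $K_t=(v_{(t-1)j+1},\dots,v_{tj})$.

To generate a datum, draw $y\in\{\pm1\}$ and $z_1,\dots,z_L\in\{\pm1\}^D$ independently and uniformly. Put $s_r=\langle v_r,z_r\rangle$ and $s_0=0$. Call block $r$ *bad* if $|s_r|>\theta D$. By Hoeffding's inequality, each block is bad with probability

$$
\eta\le2e^{-\theta^2D/2}\le2d^{-8\beta}.
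$$

For large $d$, this gives $L\eta\le1/100$. Identify $\mathbb Z_3$ with $\{0,\pm1\}$, and define

$$
m_r=y\,\mathbf 1\{\text{block }r+1\text{ is bad}\}\quad(0\le r<L),\qquad m_L=by,\qquad e_r=m_r+s_r\bmod 3 .
$$

The datum is $(y,z_1,\dots,z_L,e_0,\dots,e_L)$.

The feature vector $x$ lists the signs

$$
\big(2\cdot\mathbf 1\{e_r=a\}-1\big)\chi_S(z_r),\qquad 0\le r\le L,\quad a\in\mathbb Z_3,\quad |S|\le\theta D,
$$

where only $S=\emptyset$ is used for $r=0$. By (5), there are at most $3(L+1)\sqrt d\le d$ features. The remaining coordinates are set to $1$.

### B.2 Realizability

Summing the three features for a pair $(r,S)$ gives $-\chi_S(z_r)$. Hence each function $\mathbf 1\{e_r=a\}\chi_S(z_r)$ is linear in $x$.

On a block that is not bad, the even integer $s_r$ takes at most $\theta D+1$ values. For each value of $e_r$, interpolate $s\mapsto(e_r-s\bmod3)\in\{0,\pm1\}$ on these values by a polynomial of degree at most $\theta D$. Expanding in $z_r$ gives a linear function $P_r(x)$ that equals $m_r$ whenever block $r$ is not bad. Likewise $P_0(x)=m_0$ is linear.

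Let $B\ge1$ bound all $|P_r|$, and define

$$
\langle w,x\rangle=\sum_{r<L}(3B)^{-r}P_r(x)+(3B)^{-L}\,bP_L(x).
$$

Let block $r+1$ be the first bad block, with $r=L$ if there is none. The terms before index $r$ vanish, and term $r$ equals $(3B)^{-r}y$. The later terms sum in absolute value to at most $(3B)^{-r}B/(3B-1)\le(3B)^{-r}/2$. Thus $y\langle w,x\rangle>0$ always.

### B.3 Leakage

Let $\mu^{(r)}$ be the distribution obtained by replacing $e_r,\dots,e_L$ with independent uniform symbols, so that $\mu^{(L+1)}=\mu$. For $r\le L$, it depends only on $v_1,\dots,v_r$. Set $\nu_t=\mu^{(tj)}$.

**Lemma B.1.** *Let $j\le r\le L$ and $W=\{r-j+1,\dots,r\}$. Fix $b$, the vectors $v_i$ with $i\notin W$, and a $[0,1]$-valued $f$. Then*
$$\mathbb E_{(v_i)_{i\in W}}\big|\mathbb E_{\mu^{(r+1)}}f-\mathbb E_{\mu^{(r)}}f\big|\le2\cdot3^{-j}.$$

*Proof.* Let $\omega$ be a primitive cube root of unity. Then
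$$3\cdot\mathbf 1\{e_i\equiv m_i+s_i\}=\sum_{a\in\mathbb Z_3}\omega^{a(e_i-m_i-s_i)}.$$
Taking densities with respect to $\mu^{(r-j)}$ gives

$$
\mathbb E_{\mu^{(r+1)}}f-\mathbb E_{\mu^{(r)}}f
=\sum_{\substack{a_{r-j},\dots,a_r\in\mathbb Z_3\\ a_r\ne0}}
\mathbb E_{\mu^{(r-j)}}\Big[f\prod_{i=r-j}^r\omega^{a_i(e_i-m_i-s_i)}\Big]. \tag{6}
$$

The measure $\mu^{(r-j)}$ does not depend on $(v_i)_{i\in W}$. Under it, $(z_i)_{i\in W}$ is uniform and independent of the other coordinates of the datum. Condition on those coordinates. In a term of (6), the vectors $(v_i)_{i\in W}$ then enter only through

$$
\prod_{i\in W}G_i(v_i\odot z_i),\qquad
G_i(v_i\odot z_i)=\omega^{-a_is_i-a_{i-1}y\mathbf 1\{|s_i|>\theta D\}} .
$$

By Lemma A.1, the expected modulus of the term is at most the largest value, over $y$, of $\prod_{i\in W}\max_S|\hat G_i(S)|$. Every factor is at most $1$, and two better bounds are available.

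- Suppose $a_i\ne0$ and $a_{i-1}=0$. Then $G_i$ is a product of $D$ one-bit functions whose Fourier coefficients have moduli $1/2$ and $\sqrt3/2$. The factor is at most $(\sqrt3/2)^{16j}\le9^{-j}$.
- Suppose only that $a_i\ne0$. Then $G_i$ differs from the preceding function by at most $2$, on a set of probability at most $\eta$. The factor is at most $9^{-j}+2\eta\le1/9$.

If $a_i\ne0$ for every $i\in W$, the second bound gives a product of at most $9^{-j}$. Otherwise, since $a_r\ne0$, some $i\in W$ has $a_i\ne0$ and $a_{i-1}=0$, and the first bound gives the same conclusion. The sum (6) has $2\cdot3^j$ terms. ∎

For $r\ge tj$, the window $W$ contains no vector from $K_1,\dots,K_{t-1}$. Summing Lemma B.1 over $r=tj,\dots,L$ proves Condition 1 with $\delta=2L3^{-j}$.

### B.4 Completing the Proof

Fix the keys, and consider the event that no block is bad. It has probability at least $0.99$. On this event $m_0=\dots=m_{L-1}=0$, and $m_L$ is a uniform sign independent of the $z_r$. The law of $x$ there is the same for both values of $b$, while the label is $y=bP_L(x)$.

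The errors of any hypothesis for $b=1$ and $b=-1$ therefore sum to at least $0.99$. At most one of them is at most $0.49$, which proves Condition 2. Since $(3/2)^j>j$, Theorem 3.2 gives

$$
n\ge\frac{3^j}{96R^2j}>\frac{2^j}{96R^2}\ge d^p .
$$

This proves the theorem with $c=c_1^2$. ∎

## Appendix C. Proofs for Large-Margin Halfspaces

### C.1 Cancellation Weights

Let $m=4k^4$, and let $\pi$ be the law of a sum of $m$ uniform signs. Then $1/(3k^2)\le\pi(0)\le3/8$.

**Lemma C.1.** *There is a function $g$ with $g(s)=0$ for $s<0$, $g(0)=1$ and $|g|\le4$, such that $\mathbb E_{s\sim\pi}[g(s)q(s)]=0$ for every polynomial $q$ of degree less than $k$.*

*Proof.* Set $\lambda_0=1$ and $\lambda_i=2(-1)^i\binom{2k}{k+i}/\binom{2k}k$ for $1\le i\le k$. Up to a constant factor, $\sum_{i=0}^k\lambda_iq(2i^2)$ is the central difference of order $2k$ of $i\mapsto q(2i^2)$. It therefore vanishes when $\deg q<k$.

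Define $g(2i^2)=\lambda_i\pi(0)/\pi(2i^2)$, and let $g=0$ elsewhere. For $0\le u\le k^2$,

$$
\frac{\pi(2u)}{\pi(0)}=\prod_{l=1}^u\Big(1-\frac{2l-1}{m/2+l}\Big)\ge1-\frac{2u^2}m\ge\frac12 .
$$

Since $|\lambda_i|\le2$, we get $|g|\le4$. ∎

Let $D=\lfloor1/\gamma\rfloor$, and give $\Omega=([D]\times\{\pm1\})^m$ the uniform measure. For $\xi=((i_l,\sigma_l))_{l\le m}\in\Omega$, put $u(\xi)=\sum_l\sigma_l\mathbf e_{i_l}\in\mathbb R^D$. For every $v\in\{\pm1\}^D$, the score $\langle v,u(\xi)\rangle$ has law $\pi$. Write $g_v(\xi)=g(\langle v,u(\xi)\rangle)$.

**Lemma C.2.** *For uniform $v$ and any $f:\Omega\to[-1,1]$,*
$$\mathbb E_v|\langle f,g_v\rangle_{L^2(\Omega)}|\le4(k/D)^{k/4}.$$

*Proof.* Let $G(\sigma)=g(\sum_l\sigma_l)$ on $\{\pm1\}^m$. The conditional mean of $\chi_S$ given $\sum_l\sigma_l$ is a polynomial of degree at most $|S|$. Hence $\hat G(S)=0$ for $|S|<k$.

For fixed $v,v'$, the pairs $(\sigma_lv_{i_l},\sigma_lv'_{i_l})$ are independent, with uniform marginals and correlation $\rho=\langle v,v'\rangle/D$. Therefore

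$$
|\langle g_v,g_{v'}\rangle|=\Big|\sum_S\hat G(S)^2\rho^{|S|}\Big|\le16|\rho|^k .
$$

For independent uniform $v,v'$, we have $\mathbb E\rho^{2k}\le(2k-1)!!/D^k\le(k/D)^k$. By Cauchy–Schwarz in $L^2(\Omega^2)$,

$$
\mathbb E_v\langle f,g_v\rangle^2=\langle f\otimes f,\mathbb E_v\,g_v\otimes g_v\rangle
\le\big(\mathbb E_{v,v'}\langle g_v,g_{v'}\rangle^2\big)^{1/2}\le16(k/D)^{k/2}.
$$

Taking square roots proves the claim. ∎

### C.2 Proof of Theorem 4.2

**Construction.** The keys $v_1,\dots,v_R\in\{\pm1\}^D$ and the secret $b\in\{\pm1\}$ are uniform. On $\Omega^R\times\{\pm1\}$, with coordinates $(\xi_1,\dots,\xi_R,\zeta)$, put $s_r=\langle v_r,u(\xi_r)\rangle$.

Define $A(s)=0$ for $s<0$ and $A(0)=1/10$. For $s>0$, let $A(s)$ be the constant that makes $\mathbb E_\pi A=1$. This constant is $2(1-\pi(0)/10)/(1-\pi(0))\in[2,3.2]$. Define, with respect to the uniform measure,

$$
p_{R+1}=1+b\zeta,\qquad p_r=A(s_r)+\tfrac1{10}\,g(s_r)\,(p_{r+1}-1). \tag{7}
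$$

By backward induction, $p_r$ has mean $1$ and takes values in $[0,5]$. Indeed, it is $0$ if $s_r<0$, equals $p_{r+1}/10$ if $s_r=0$, and lies in $[0.4,4.8]$ if $s_r>0$.

Draw $(\xi_1,\dots,\xi_R,\zeta)$ from $p_1$ and an independent uniform label $y$. Set

$$
x=\frac{y\,(u(\xi_1),\dots,u(\xi_R),\zeta)}{m\sqrt{R+1}} .
$$

Then $\|x\|_2\le1$. The definition of $k$ gives $(2k)^{16R}\le1/\gamma$. In particular $R\le\gamma^{-1/16}$, so the dimension $RD+1$ is at most $\gamma^{-2}$. Pad with zeros.

**Margin.** Let $w=(v_1,v_2/m,\dots,v_R/m^{R-1},b/m^R)$, so that $\|w\|_2^2\le2D$. On the support of $p_1$, either the first nonzero score is at least $2$, or all scores vanish and $\zeta=b$. Since $|s_r|\le m$ and $2-\frac m{m-1}\ge\frac1m$, both cases give

$$\sum_rm^{1-r}s_r+m^{-R}b\zeta\ge m^{-R}.$$

The margin is therefore at least

$$
\frac{m^{-R-1}}{\sqrt{2D(R+1)}}\ge\frac{(2k)^{-8R}}{\sqrt D}\ge\gamma .
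$$

**Condition 1.** Define $\nu_t$ by replacing $p_{t+1}$ with $1$ in (7). The same induction shows that this is a distribution, and it depends only on $v_1,\dots,v_t$. The density of $\mu-\nu_t$ is

$$
10^{-t}\,g(s_1)\cdots g(s_t)\,(p_{t+1}-1).
$$

Only $g(s_t)$ depends on $v_t$, and the other factors have a product of modulus at most $(4/10)^t$. Multiply by $f$, integrate out everything except $\xi_t$, and apply Lemma C.2. This gives $\delta=4(k/D)^{k/4}$.

**Condition 2.** The event that all scores vanish has probability $(\pi(0)/10)^R\ge(30k^2)^{-R}>2\gamma$. Given this event, the vector $(u(\xi_r))_r$ has a symmetric law that does not depend on $b$, and $\zeta=b$. Thus $x$ has the same law for both values of $b$, and $y=b\operatorname{sign}(x_{RD+1})$. The two errors of any hypothesis sum to more than $2\gamma$.

Finally, $k/D\le2k\gamma\le\gamma^{15/16}$. Theorem 3.2 yields

$$
n\ge\frac{\gamma^{-15k/64}}{192R}\ge\frac{\gamma^{-11k/64}}{192}\ge\frac{\gamma^{-k/6}}{192}.\qquad∎
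$$

### C.3 Proof of Corollary 4.3

If $k\ge1$, then $\gamma\le2^{-16}$ and $192\le\gamma^{-1/2}$, so Theorem 4.2 gives $k\le6p+3$. This bound is trivial if $k=0$. Hence $\gamma^{-1/(16R)}<2(k+1)\le12p+8$, which proves item 1.

On a margin-$\gamma$ distribution, the optimal risk in item 2 is zero, and each mistake costs at least $\gamma$. In item 3, the optimal risk is at most $\gamma/4$, and each mistake costs at least $\log2$. A solution to either task therefore has classification error at most $\gamma$. ∎

## Appendix D. Proofs for Regularized Smooth Models

The objective (2) is $1$-strongly convex and $2$-smooth. Its minimizer satisfies $\|w^*\|_2\le\|\nabla F(0)\|_2\le1$.

### D.1 Analysis of Algorithm 1

The output $0$ has excess risk at most $1$, which covers the cases $k<24$ and $\eta>1/4$. Otherwise, induction gives $\rho_t\le\min\{1,(12/k)^t+4\eta\}$.

The function in Step 1 is $\rho_t$-Lipschitz and bounded by $3$. Jackson's theorem states that an $H$-Lipschitz function on $[-1,1]$ has a degree-$k$ approximation with uniform error at most $6H/k$ (Rivlin, 1981, Chapter 1). The user's polynomial thus has error at most $6\rho_t/k$ and is bounded by $4$.

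Its Chebyshev coefficients have modulus at most $8$. The monomial coefficients of the $j$th Chebyshev polynomial have absolute sum at most $3^j$, by the three-term recurrence. Hence $\|\Phi\|_2\le\sum_j|q_j|\le\Lambda$, and the protocol is private.

Condition on the earlier rounds, and let $T_j=\mathbb E[q_jx^{\otimes(j+1)}]$. For every unit vector $e$, we have $|\langle\hat\Phi,e\rangle|\le4\Lambda|\langle\Gamma,e\rangle|$. On fixed unit arguments, $\hat T_j-T_j$ is therefore sub-Gaussian with parameter $O(\Lambda\sqrt{R/n})$.

Take a $1/(2k+2)$-net of the unit sphere with at most $(4k+5)^d$ points. The norm of a multilinear form of order at most $k+1$ is at most twice its maximum modulus on tuples from this net. A union bound shows that, with probability at least $1-1/(3R)$,

$$
\sum_{j\le k}\|\hat T_j-T_j\|\le C\Lambda k^2\sqrt{\frac{R(d+\log R)}n}\le\eta .
$$

The last step uses $3^kk^2=O(4^k)$ and $4^k\le n^{1/4}$.

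On this event, every $\|u\|_2\le1$ satisfies

$$
\|\hat G(u)-\nabla F(w_t+\rho_tu)\|_2\le6\rho_t/k+\eta .
$$

Suppose $\|w_t-w^*\|_2\le\rho_t$. Then $(w^*-w_t)/\rho_t$ is feasible in Step 3, so $\|\nabla F(w_{t+1})\|_2\le2(6\rho_t/k+\eta)=\rho_{t+1}$. Strong convexity gives $\|w_{t+1}-w^*\|_2\le\rho_{t+1}$.

With probability at least $2/3$ this holds in every round, and then

$$
F(w_R)-F(w^*)\le\rho_R^2\le2(12/k)^{2R}+32\eta^2 .\qquad∎
$$

### D.2 The Lower Bound of Theorem 5.1

Let $D=2\lceil\log_2(50nR)\rceil$. Let $s$ be a sum of $D$ uniform signs, and set

$$\xi=s/\sqrt D,\qquad g(s)=\tfrac12\big(\cos(\pi s/4)-2^{-D/2}\big).$$

The function $g$ is even, has mean zero, and satisfies $|g|\le1$. Expanding $e^{\mathrm i\pi s/4}$ as a product shows that its Fourier coefficients on the cube have modulus at most $2^{-D/2}$.

**Lemma D.1.** *The number $\beta=\frac12\,\big|\mathbb E[|\xi|g(s)]\big|\cdot\mathbb E|\xi|$ is at least $1/(20D)$.*

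*Proof.* The integer $J=s/2$ satisfies the Fejér identity
$$|J|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos J\varphi}{1-\cos\varphi}\,d\varphi .$$
With $A=\cos(\varphi/2)$ and $B=\sin(\varphi/2)$, convexity of the even power gives

$$
\operatorname{Cov}\big(\cos J\varphi,\cos\tfrac{\pi J}2\big)=2^{-D/2}\Big[\tfrac12(A+B)^D+\tfrac12(A-B)^D-A^D\Big]\ge0 .
$$

The average of this covariance over $\varphi$ is $\Pr(J=0)(1-2^{-D/2})$. Since $1-\cos\varphi\le2$,

$$
\big|\mathbb E[|s|g(s)]\big|=\big|\operatorname{Cov}(|J|,\cos\tfrac{\pi J}2)\big|\ge\frac{\Pr(J=0)}4\ge\frac1{4\sqrt{2D}} .
$$

Hölder's inequality and $\mathbb E\xi^4\le3$ give $\mathbb E|\xi|\ge1/\sqrt3$. Hence $\beta\ge1/(8\sqrt6\,D)$. ∎

**Construction.** Use $R+1$ blocks of $D$ coordinates, and draw uniform $v_1,\dots,v_{R+1}\in\{\pm1\}^D$. The first $R$ vectors are the keys, and $b=v_{R+1}$. The label is always $y=1$. The law of $x$ is a mixture of $R+1$ components, each of weight $\theta=1/(R+1)$.

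- In component $0$, $x$ equals $v_1/\sqrt D$ on block $1$.
- In component $r\ge1$, $x$ equals $(z,z')/\sqrt{2D}$ on blocks $r$ and $r+1$. The pair $(z,z')\in\{\pm1\}^{2D}$ has density $P=1+g(s)\operatorname{sign}(s')$, where $s=\langle v_r,z\rangle$, $s'=\langle v_{r+1},z'\rangle$ and $\operatorname{sign}(0)=0$.

All other coordinates are zero.

**Condition 1.** Define $\nu_t$ by replacing $P$ with $1$ in components $t,\dots,R$. Apply Lemma A.1 to the factor $g(s)$ in each replaced component. This gives $\delta=2^{-D/2}$, and hence $n<1/(48R\delta)$.

**The minimizer.** The objective is invariant under the signed permutations of block $r$ that fix $v_r$. By uniqueness, block $r$ of $w^*$ is $a_rv_r/\sqrt D$. Flipping coordinates shows that the scalars $a_r$ do not depend on the keys or the secret. Put $a_{R+2}=0$ and $H_r=\max\{|a_r|,|a_{r+1}|\}$.

For $|u|\le1$, the Huber loss has $\ell'(u,1)=u_+-1$. The optimality condition is therefore

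$$w^*+\mathbb E[\langle w^*,x\rangle_+\,x]=\mathbb Ex .$$

Components $1,\dots,R$ have mean zero. Let $\kappa=\theta/(2D)\le1/8$, and let $\xi'=s'/\sqrt D$, where $s'$ is an independent copy of $s$. For $2\le r\le R+1$, projecting on $v_r/\sqrt D$ gives

$$
a_r+\kappa\,\mathbb E\big[(a_{r-1}\xi+a_r\xi')_+\,\xi'P\big]+\kappa\,\mathbb E\big[(a_r\xi+a_{r+1}\xi')_+\,\xi P\big]=0,
$$

where the last term is absent for $r=R+1$.

Since $0\le P\le2$, the first expectation is within $2|a_r|$ of $\mathbb E[(a_{r-1}\xi)_+\xi'P]$, whose modulus is $\beta|a_{r-1}|$. The second expectation has modulus at most $4H_r$. Thus $\kappa\beta|a_{r-1}|\le(1+6\kappa)H_r\le2H_r$. By Lemma D.1,

$$H_{r-1}\le80(R+1)D^2H_r .$$

The equation for block $1$ gives $\theta\le(1+\theta+4\kappa)H_1\le2H_1$. Therefore

$$
|a_{R+1}|\ge\frac{\big(80(R+1)D^2\big)^{-R}}{2(R+1)} .
$$

**Condition 2.** The minimizers for $b$ and $-b$ are at distance $2|a_{R+1}|$. By strong convexity, any output has excess risk at least $a_{R+1}^2/2$ for one of them. If $\varepsilon<a_{R+1}^2/2$, then Condition 2 holds and Theorem 3.2 contradicts $n<1/(48R\delta)$. Hence $\varepsilon\ge a_{R+1}^2/2$, which is the claimed bound. ∎

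### D.3 Proof of Corollary 5.2

For the upper bound, take $R=\lceil\log(2/\varepsilon)/\log\log n\rceil$. For large $n$, we have $R\le\log n$, and the first term in Theorem 5.1 is at most $(\log n)^{-R}\le\varepsilon/2$. The second is at most $C\varepsilon n^{-1/6}\log^2n\le\varepsilon/2$.

For the lower bound, the case $R>\log n$ is immediate because $n\ge1/\varepsilon$. If $R\le\log n$, the dimension condition of Theorem 5.1 holds for large $n$, and it gives $\varepsilon\ge(C\log^3n)^{-2R}$. ∎

## Appendix E. Proof of Theorem 5.3

### E.1 Upper Bound

Each user replaces $f_z$ with its Moreau envelope $\min_u\{f_z(u)+\|u-w\|_2^2/(2\varepsilon)\}$. The envelope is convex, $1$-Lipschitz and $(1/\varepsilon)$-smooth, and it is within $\varepsilon/2$ of $f_z$. Applying (3) to the gradients of $N$ fresh users gives an unbiased gradient estimate of variance $O(d/N)$.

For an $H$-smooth convex function on the unit ball, the method of Lan (2012) uses $R$ unbiased gradient estimates of variance at most $\sigma^2$ and has expected suboptimality $O(H/R^2+\sigma/\sqrt R)$. With $R=\lceil C/\varepsilon\rceil$ and $N=\lceil Cd/\varepsilon\rceil$, this is at most $\varepsilon/6$. Markov's inequality completes the proof. ∎

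### E.2 Lower Bound

**Construction.** Put

$$L=R+1,\qquad a=L^{-1/2},\qquad \rho=\frac1{100L},\qquad N=(50nR^2)^2 .$$

By Hoeffding's inequality for random sign vectors, there is a set $V$ of $N$ unit vectors in dimension $O(\rho^{-2}\log N)$ with $|\langle u,u'\rangle|\le\rho$ for all distinct $u,u'\in V$. Write $w=(w_1,\dots,w_L)$ in blocks of this dimension. Draw $v_1,\dots,v_L$ independently and uniformly from $V$. The first $R$ are the keys, and $b=v_L$.

For $1\le r\le R$, let $\pi_r:V\to V$ be a uniformly random function subject to $\pi_r(v_r)=v_{r+1}$, drawn afresh for each user. Define

$$
\phi_0(w)=(a-\langle v_1,w_1\rangle)_+,\qquad
\phi_r(w)=\max_{u\in V}\big(\langle u,w_r\rangle-\langle\pi_r(u),w_{r+1}\rangle\big)_+ .
$$

With equal probabilities, a user receives the descriptions of either all even-indexed or all odd-indexed functions $\phi_r$. Her loss is $a$ times their sum, which is a maximum of finitely many affine functions. Its summands use disjoint blocks, so it is $1$-Lipschitz.

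**Condition 1.** Define $\nu_t$ by removing the constraint from $\pi_t,\dots,\pi_R$, and put $\nu_{R+1}=\mu$. The distributions $\nu_r$ and $\nu_{r+1}$ differ only in the table $\pi_r$. In both, the other data of a user who holds $\pi_r$ do not depend on $v_r$ or $v_{r+1}$.

Averaging $f$ over those data gives a $[0,1]$-valued function $\tilde f(\pi_r)$. The entries of an unconstrained table $\pi$ are independent, so

$$\sum_{u\in V}\operatorname{Var}\big(\mathbb E[\tilde f\mid\pi(u)]\big)\le\operatorname{Var}\tilde f\le1 .$$

Consequently

$$
\mathbb E_{v_r,v_{r+1}}\big|\mathbb E[\tilde f\mid\pi(v_r)=v_{r+1}]-\mathbb E\tilde f\big|\le N^{-1/2}.
$$

Summing over $r\ge t$ gives $\delta=R/\sqrt N$, and hence $n<1/(48R\delta)$.

**Condition 2.** At the unit vector $w^\circ=a(v_1,\dots,v_L)$, we have $\phi_0=0$ and $\phi_r\le2a\rho$. Thus $F(w^\circ)\le\rho$.

For any $w$, choosing $u=v_r$ in each $\phi_r$ and telescoping gives

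$$F(w)\ge\tfrac a2\big(a-\langle b,w_L\rangle\big).$$

If $\varepsilon<1/(5L)$, a successful output must therefore satisfy $\langle b,w_L\rangle>a/2$.

The Gram matrix of $V$ has norm at most $1+N\rho$. For fixed $\|w\|_2\le1$, it follows that $\mathbb E_b\langle b,w_L\rangle^2\le1/N+\rho\le2\rho$. By Markov's inequality, the output is successful with probability at most $8\rho L<1/2$ over $b$. Theorem 3.2 then gives a contradiction, so $\varepsilon\ge1/(5L)$. ∎
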